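# The Iteration Count of the Curved Search for Linear Programming with Entropic Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fang and Tsao solve a linear program by applying a curved search to an unconstrained entropic dual with a small parameter $\mu$. We study how the number of iterations depends on $\mu$. Fix a linear program with full row rank, an interior feasible solution and a bounded feasible domain, and fix a dual feasible starting point. If the steepest descent safeguard is removed and each search stops at the first local minimizer, then $O(\ln\ln(1/\mu))$ iterations bring the dual objective within $O(\mu)$ of its optimum. No nondegeneracy and no continuation in $\mu$ are needed. A $2\times2$ example shows that this order is exact. With the safeguard, the worst case for a small fixed stopping tolerance is $\Theta(1/\mu)$. Finally, on programs with data of polynomial size, the unsafeguarded method can take exponentially many iterations by tracing Bland's rule through a Klee–Minty cube.

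## 1 Introduction

An entropic perturbation of size $\mu$ turns the dual of a linear program into the unconstrained minimization of a sum of exponentials. The error caused by the perturbation is well understood [7, 18]. Fang and Tsao [10] proposed to fix $\mu$ in proportion to the desired accuracy and to minimize the dual function by the curved search of Ben-Tal, Melman and Zowe [2]. Their CS-LPE algorithm follows a parabola that is tangent to the Newton direction and bends along the negative gradient. As a safeguard, it uses steepest descent when the Hessian is nearly singular. Their convergence theorems concern one fixed $\mu$. But the function becomes polyhedral as $\mu\to0$. How many iterations does the algorithm need then?

The bounds we know for minimizing this function directly are powers of $1/\mu$. The function is quasi-self-concordant with a constant of order $1/\mu$ [14]. Up to logarithms, this gives $\mu^{-1}$ iterations for box-constrained and regularized Newton methods [5, 9], and $\mu^{-2/3}$ with acceleration [4]. Faster rates are known for methods that follow a path. They are logarithmic for a lifted barrier formulation [3], and superlinear when $\mu$ is reduced gradually with extrapolation [6]. See also [13] for a doubly logarithmic bound for an interior-point method. None of these results covers the curved search.

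In this paper we work in exact arithmetic, under the assumptions of [10], from a dual feasible starting point. We prove three results.

1. Without the safeguard, and with each search stopped at its first local minimizer, $O(\ln\ln(1/\mu))$ iterations give dual accuracy $O(\mu)$ on every fixed program. This order cannot be improved.
2. With the safeguard, the worst case for a small fixed stopping tolerance is $\Theta(1/\mu)$.
3. Without the safeguard, the algorithm can need $2^{m-1}-2$ iterations on a program with $m$ rows, even though the data and $\mu$ have polynomial size.

The first result improves on the power laws above in its dependence on $\mu$ only. Its constant depends on the program, and the third result rules out a polynomial bound. The third result uses the classical analysis of Bland's rule [1, 11]. Simplex-like behavior has been found before in interior-point trajectories [12], in Wolfe's method [8], and in Sinkhorn's algorithm at small $\mu$ [17]. Here it is produced by the bending of the parabola.

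Section 2 describes the algorithm and collects basic estimates. Section 3 proves two progress lemmas, and Section 4 derives the upper bound. Section 5 treats sharpness and the safeguard, Section 6 treats the dimension, and Section 7 concludes.

## 2 The Entropic Dual and the Curved Search

Let $A$ be an $m\times n$ matrix with columns $a_j$, and consider the pair

**Program P:** Minimize $c^Tx$ subject to $Ax=b,\ x\ge0$.

**Program D:** Maximize $b^Tw$ subject to $A^Tw\le c$.

Throughout, $A$ has full row rank, and Program P has a feasible solution $x>0$ and a bounded feasible domain. In particular $b\ne0$. The common optimal value is denoted by $\mathrm{opt}$. The entropic dual of [10] is

**Program D$'_\mu$:** Minimize $f(w)=\mu\sum_j x_j-b^Tw$, where $x_j=e^{y_j}$ and $y_j=(a_j^Tw-c_j)/\mu-1$.

We call $x_j$ the *weight* of the index $j$. With $X=\mathrm{diag}(x)$, put

$$g=Ax-b,\quad G=|g|,\quad \hat g=g/G,\quad H=AXA^T,$$
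$$p=-H^{-1}g,\quad \lambda^2=g^TH^{-1}g,\quad v=p/\lambda^2 .$$

Then $\nabla f=g$, $\nabla^2f=H/\mu$ and $g^Tv=-1$.

The CS-LPE algorithm starts at a point $w_0$, which we take to be feasible for Program D, and stops when $G\le\zeta$. Each iteration searches the curve $w+t\beta G^2v-\frac12t^2\alpha Gg$, $t\ge0$, where $\alpha=\alpha_k$ and $\beta=\beta_k$ are positive parameters. With $\tau=t\beta G^2$ and $\kappa=\alpha/(2\beta^2)$, the curve is

$$w(\tau)=w+\tau v-\kappa\tau^2\hat g/G^2. \tag{1}$$

The conditions imposed in [10] imply $\kappa_k\le\bar\kappa$ for some $\bar\kappa$, and we assume only this.

The *safeguard* replaces (1) by the ray along $-g$ unless $(\det\nabla^2f)^2>\delta$ and a second test on the direction is passed. Here $\delta>0$ is fixed. The *unsafeguarded* algorithm always uses (1), which is possible because $H$ is positive definite.

There are two natural step rules. The *global rule*, in the formal statement of [10], takes a global minimizer of $f$ on the curve. The *local rule* takes the first local minimizer. It models the implementation in [10], which brackets a minimizer starting next to the current point.

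In Sections 2–4 we use the scaled quantities

$$u=w/\mu,\qquad S=\sum_jx_j,\qquad \ell=-b^Tu,\qquad F=f/\mu=\ell+S,\qquad F^*=\min F.$$

The gradient and Hessian of $F$ with respect to $u$ are $g$ and $H$. The curve becomes

$$u(\sigma)=u+\sigma v-h\,\hat g,\qquad h=h(\sigma)=\kappa\mu\sigma^2/G^2, \tag{2}$$

and $\phi$ denotes $F$ along it. The letter $C$ stands for positive constants that depend only on $A,b,c,w_0,\bar\kappa$, and $\mu$ is small in terms of the same data. Subscripts $i$ and $k$ refer to iterations. In the analysis we ignore the stopping test, and the iterates stay fixed if $g=0$.

We begin with four observations.

**Observation 1:** Every $\tilde x$ with $A\tilde x=b$ satisfies

$$F+c^T\tilde x/\mu=\sum_j\bigl(x_j-\tilde x_j(y_j+1)\bigr). \tag{3}$$

Take $\tilde x>0$ and note that $F_0\le C/\mu$. It follows that

$$S+|u|\le C/\mu \tag{4}$$

on the level set $\{F\le F_0\}$. Taking $\tilde x$ optimal gives $F^*\ge-\mathrm{opt}/\mu-C$. Evaluating $F$ at a dual optimal solution gives $F^*\le-\mathrm{opt}/\mu+n$. Finally, since the feasible domain is bounded, some vector $z$ has $a_j^Tz\ge1$ for all $j$. Hence $S\le C|Ax|\le C(G+1)$.

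**Observation 2:** We use the theorem of Stewart [15] and Todd [16]: for a fixed matrix $A$ of full row rank, $(AXA^T)^{-1}AX$ is bounded over all positive diagonal matrices $X$.

Write $p=H^{-1}b-\hat p$, where $\hat p=H^{-1}Ax$, and let $\Lambda=b^TH^{-1}b$. The theorem gives $|\hat p|\le C$, and by transposition $x_j|a_j^TH^{-1}b|\le C$. The vector $H^{-1}b/\Lambda$ minimizes $\sum_jx_j(a_j^Tz)^2$ on the hyperplane $b^Tz=1$. After parametrizing this hyperplane, the same theorem shows that this vector is bounded. Therefore

$$|p|\le C(1+\Lambda),\qquad |a_j^Tp|\le C(1+1/x_j),\qquad b^Tp=\Lambda+O(1). \tag{5}$$

Next, $\lambda^2=\Lambda-2b^T\hat p+(Ax)^TH^{-1}Ax$. The last term is at most $S$, and it is at least $|Ax|^2/\|H\|\ge S/C$. Thus

$$\Lambda+S/C-C\le\lambda^2\le\Lambda+S+C,\qquad |v|\le C(1+\lambda^{-2}). \tag{6}$$

Since $v^THv=\lambda^{-2}$, the Cauchy–Schwarz inequality gives, for every $z\neq0$,

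$$|a_j^Tv|\le\frac1{\lambda\sqrt{x_j}},\qquad |b^Tv-1|\le\frac{\sqrt S}{\lambda},\qquad \lambda^2\ge\frac{(g^Tz)^2}{z^THz}. \tag{7}$$

**Observation 3:** *With or without the safeguard, and under either step rule, each iteration decreases $F$ by at least $\min\{1,G\}^2/C$.*

Let $G'=\min\{1,G\}$ and $\|z\|_H^2=z^THz$. We have $\lambda^2\ge G^2/(CS)\ge G'^2/C$. Hence $|v|\le C/G'^2$ and $\|v\|_H\le C/G'$. Also $\|\hat g\|_H\le C\sqrt{1+G}$. If $\sigma$ is at most a small constant times $G'^2$, then no $y_j$ changes by more than $1$, and $\|u'(\sigma)\|_H\le C/G'$. Since $g^Tu'(\sigma)\le-1$,

$$\phi'(\sigma)\le-1+2\|u(\sigma)-u\|_H\|u'(\sigma)\|_H\le-1+C\sigma/G'^2\le-\tfrac12 .$$

This proves the claim for (2). For steepest descent, take $v=-g/G^2$ and $h=0$ in the same argument.

**Observation 4:** Let $V$ be the finite set of numbers $-c^T\tilde x/\mu$, where $\tilde x$ ranges over all basic solutions of $Ax=b$, feasible or not. We call them *critical levels*. They include $-\mathrm{opt}/\mu$, and distinct levels differ by at least $\rho_0/\mu$ for a constant $\rho_0\in(0,1]$. There is a constant $\psi>0$ such that, for all sufficiently large $R$,

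$$\mathrm{dist}(\ell,V)\ge R\ \text{ and }\ S\le R^4\quad\Longrightarrow\quad \lambda^2\ge e^{4\psi R}\ \text{ and }\ G\ge1/C. \tag{8}$$

Indeed, by (3), the support of each basic solution contains an index with $|y_j|\ge5\psi R$. As $y_j\le4\ln R$, this index has $y_j\le-5\psi R$. So $b$ is outside the span of the columns with $y_j>-5\psi R$. Some $z$ from a fixed finite list is orthogonal to these columns and has $b^Tz=1$. Then $g^Tz=-1+O(e^{-5\psi R})$ and $z^THz\le Ce^{-5\psi R}$, and (8) follows from (7).

## 3 Two Progress Lemmas

In this section and the next, the algorithm is unsafeguarded and uses the local rule. We need only that $\phi'\le0$ up to the chosen step, with equality at the step.

Away from the critical levels, the Newton direction is almost parallel to all nearby constraints, but the parabola can still bend into them. We show that this cannot happen many times in a row, because each such step raises $G$ and so straightens the next parabola.

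**Lemma 1:** *Let $K_1=(n+2)^2$. There are constants $\chi>0$ and $R_0$ such that the following holds, with*

$$\Delta(R)=\min\{R^2,\chi\sqrt{R/\mu}\}.$$

*If $R_0\le R\le1/\mu$, and if $\mathrm{dist}(\ell_i,V)\ge R$ and $S_i\le R^2$ for $k\le i\le k+K_1$, then $F_k-F_{k+K_1}\ge\Delta(R)/5$.*

*Proof:* Suppose not, and write $\Delta=\Delta(R)$. The constants $C$ below do not depend on $\chi$. We choose $\chi$ small and then $R_0$ large. Here $o(1)$ means at most a fixed power of $R$ times $e^{-\psi R}$.

Call $j$ *near* at an iterate if $y_j\ge-2\psi R$, and *far* otherwise. By (6)–(8),

$$G\ge1/C,\qquad |v|\le C,\qquad b^Tv=1+o(1),\qquad a_j^Tv=o(1)\ \text{ for near } j.$$

For $\sigma\le\Delta$ we have $h\le C\chi^2R$ and $h\le C\chi\sigma$. We may therefore assume

$$|a_j|h\le\psi R/(4K_1),\qquad |b|h\le\sigma/40. \tag{9}$$

*Step 1: Every step has $\sigma_i<\Delta$.* Otherwise, let primes on $x_j,y_j,S$ denote their values at $u(\Delta)$. Put

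$$Y_j=y_j'-y_j=\Delta a_j^Tv-ha_j^T\hat g,\qquad \tilde Y_j=\Delta a_j^Tv-2ha_j^T\hat g .$$

By (9), both $b^T(u(\Delta)-u)$ and $\Delta b^Tu'(\Delta)$ lie in $[0.9\Delta,1.1\Delta]$. So $\phi(\Delta)\le\phi(0)$ gives $S'\le3R^2$, and $\phi'(\Delta)\le0$ gives $\sum_jx_j'\tilde Y_j\le1.1\Delta$. We claim that

$$x_j'\tilde Y_j\ge2(x_j'-x_j)-o(1)\quad\text{for all }j.$$

- If $j$ is near, then $\tilde Y_j=2Y_j+o(1)$, and $x_j'Y_j\ge x_j'-x_j$ because $\ln z\le z-1$.
- If $j$ is far and $y_j'<-\psi R$, both sides are $o(1)$.
- If $j$ is far and $y_j'\ge-\psi R$, then $Y_j\ge\psi R$, so $\tilde Y_j\ge2$ by (9).

Summing gives $S'-S\le0.55\Delta+o(1)$. Hence $\phi(\Delta)\le\phi(0)-\Delta/5$, a contradiction.

*Step 2: Arrivals.* By Step 1 and (9), a step changes $y_j$ by at most $\psi R/(2K_1)$ when $j$ is near. Call a step an *arrival* if some far index ends it with $y_j\ge-\psi R$. That index is near at all remaining iterates. So there are at most $n$ arrivals.

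*Step 3: The other steps.* If step $i$ is not an arrival, then $g_{i+1}^Tv_i=-1+o(1)$. Stationarity says that $g_{i+1}^T(v_i-2h_i\hat g_i/\sigma_i)=0$. Consequently

$$G_{i+1}\ge\frac{\sigma_i}{4h_i}=\frac{G_i^2}{4\kappa_i\mu\sigma_i}\ge\frac{G_i}{C\chi}.$$

If step $i+1$ is also among the $K_1$ steps, this gives

$$h_{i+1}\le\frac{16\kappa_i\kappa_{i+1}(\mu\sigma_{i+1})^2}{G_i^2}\,h_i\le C\chi^2h_i .$$

Consider a run of consecutive steps that are not arrivals. At each step $i$ of the run except the first, $G_i$ is large. Thus $S_i\le CG_i$ and $\sum_jx_ja_j^T\hat g_i\ge G_i/2$. Some index $j(i)$ therefore has

$$G_i/C\le x_{j(i)}\le CG_i,\qquad a_{j(i)}^T\hat g_i\ge1/C .$$

This index is near and stays near. Step $i$ lowers its $y$-value by at least $h_i/C-o(1)$. The later steps of the run raise it by at most $C\chi^2h_i+o(1)$ in total. For small $\chi$, its weight thus stays below $2CG_i$, which is less than $G_{i'}/C$ for every later step $i'$ of the run.

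So the indices $j(i)$ are distinct, and a run has at most $n+1$ steps. Altogether there are at most $n+(n+1)^2<K_1$ steps, a contradiction. □

The steps just described can make $S$ very large. The next lemma shows that almost all of a large $S$ is soon converted into a decrease of $F$.

**Lemma 2:** *Let $K_2=(n+1)(2n+|V|+1)$. There are constants $\theta\in(0,\frac12)$ and $M_0$ such that $S_k\ge M_0$ implies*

$$F_{k+K_2}\le\ell_k+S_k^{1-\theta}.$$

*Proof:* Put $M=S_k$ and $T=M^\theta$. By (4), $\mu\le C/M$. We choose a small $\eta\in(0,\frac1{10}]$, then $\theta$ much smaller, and then $M_0$ large. Constants may depend on $K_2$ but not on $\theta$. Write $p_j=a_j^Tp$.

*Step 1: Heavy indices.* Consider a point with $S\le CM$, and let $J=\{j:x_j\ge M^{1-\eta}\}$. We claim that the system $a_j^Tz=1$, $j\in J$, is solvable.

If not, some vector $\pi$ from a fixed finite list, supported on $J$, has $A\pi=0$ and $\sum_j\pi_j=1$. Then $\sum_j\pi_jy_j=-c^T\pi/\mu-1$. For small $\eta$, the left side lies in $[\frac12\ln M,2\ln M]$. The right side either equals $-1$ or has absolute value at least $1/(C\mu)\ge M/C$. This is impossible.

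Now $\hat p$ minimizes $\sum_jx_j(a_j^Tz-1)^2$, and by the claim the minimum is at most $CM^{1-\eta}$. Call $j$ *heavy* if $x_j\ge M^{1-\eta/2}$. For such an index $a_j^T\hat p$ is close to $1$, and $|a_j^TH^{-1}b|\le C/x_j$. Hence

$$-\tfrac32\le p_j\le-\tfrac12\quad\text{for heavy }j. \tag{10}$$

*Step 2: The steps are short.* Suppose that the lemma fails, so that

$$F_i>\ell_k+M/T\quad\text{for }k\le i\le k+K_2. \tag{11}$$

We show by induction that these iterates satisfy

$$\ell_i\le\ell_k+C\ln M,\qquad M/(2T)\le S_i\le CM. \tag{12}$$

The constants grow at each step, but there are only $K_2$ steps.

At an iterate satisfying (12), we have $G\ge S/C$ and $\Lambda\le\lambda^2\le C(\Lambda+M)$. Use the parameter $t=\sigma/\lambda^2$, so that $u(t)=u+tp-h\hat g$, and let $t_i$ be the chosen step. For $t\le\min\{t_i,\,4\ln T,\,MT/\lambda^2\}$ we have $h\le CT^4/M$. By (5),

$$L:=b^T(u(t)-u)=t\Lambda+O(\ln M). \tag{13}$$

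Since $\phi(t)\le\phi(0)$, it follows that $S(t)\le S+L\le CMT$. With $Y_j=y_j(t)-y_j$, the inequality $t\phi'(t)\le0$ then gives

$$\sum_jx_j(t)Y_j\le L+CT^5. \tag{14}$$

As $e^Y(Y-2)\ge-3$, we have $x_j(t)(Y_j-2)\ge-3x_j$. Thus $2S(t)\le L+3S+CT^5$, and

$$\phi(t)-\phi(0)=S(t)-S-L\le(S-L)/2+CT^5 .$$

By (11), the left side exceeds $-M$. Hence

$$L\le CM,\qquad S(t)\le CM,\qquad t\Lambda\le CM. \tag{15}$$

In particular $t\lambda^2\le CM\ln M<MT$. So the restriction $t\le MT/\lambda^2$ is never active.

Suppose that $t_i\ge4\ln T$, and take $t=4\ln T$. By (10), a heavy index has $x_j(t)(Y_j-2)\ge-CMT^{-2}\ln T$. Any other index has $x_j(t)(Y_j-2)\ge-3M^{1-\eta/2}$. So (14) gives $2S(t)\le L+o(M/T)$. With (12) and (13),

$$\phi(t)=\ell_i-L+S(t)\le\ell_i-L/2+o(M/T)\le\ell_k+o(M/T),$$

contrary to (11). Therefore $t_i<4\ln T$. Now (13), (15) and (11) yield (12) at the next iterate.

*Step 3: Each step is blocked by an index that is not heavy.* Let a superscript $+$ denote values after the step. Stationarity reads $(g^+)^Tp=(2h/t)(g^+)^T\hat g$. The right side is at most $CT^3\lambda^2/M$ in absolute value, so

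$$\sum_jx_j^+p_j\ge\Lambda-C-CT^3(\Lambda+M)/M .$$

Heavy indices contribute negative terms. The index of largest weight is heavy, and by (10) and (12) its term is at most $-MT^{-7}/C$. Hence some index $j$ that is not heavy has $x_j^+p_j\ge(\Lambda+M)T^{-8}$. We say that $j$ *blocks* the step. By (5),

$$x_j^+\ge T^{-9}\max\Bigl\{\frac{\Lambda+M}{\Lambda+1},\ M\min\{1,x_j\}\Bigr\}. \tag{16}$$

*Step 4: Counting.* By (5), a step changes a weight $x_j\ge1$ by a factor of at most $T^{C_1}$, for a constant $C_1\ge1$. Choose $\theta$ so small that $T^{9+C_1K_2}\le M^{\eta/2}$. We distinguish three types of steps.

(I) *Steps with $\Lambda\le M^{3/4}$.* By (16), the blocking index gets weight at least $M^{1/4}T^{-9}/2$, and so keeps a weight of at least $1$ to the end. If it blocks again, it gets weight at least $MT^{-9}$ and stays heavy to the end. It cannot block a third time. So there are at most $2n$ such steps.

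(II) *Steps with $\Lambda\le M^2$ and $t\Lambda\ge M^{1/2}$.* By (8) with $R=M^{1/3}$, such a step starts with $\ell$ within $M^{1/3}$ of a critical level. By (13), it lowers $\ell$ by at least $M^{1/2}/2$, and the later steps raise $\ell$ by at most $C\ln M$. So there are at most $|V|$ such steps.

(III) *All other steps.* By (15), they have $t\le M^{-1/4}$. By (5), a weight $x_j\ge M^{-1/8}$ then changes by a factor $1+o(1)$. Such an index cannot block, because (16) would more than double its weight. The index that does block ends with weight at least $T^{-9}\ge M^{-1/20}$, so it cannot block again in the same run of such steps. Hence a run has at most $n$ steps.

The total is at most $(2n+|V|)(n+1)+n<K_2$, a contradiction. □

## 4 A Doubly Logarithmic Bound

Let $K=\max\{K_1,K_2\}$, and enlarge $M_0$ so that $M_0^\theta\ge2$. Lemma 2 gives $S_i\le\max\{M_0,\,2(F_i-F_{i+K})\}$. Together with Lemma 1, this proves the following statement.

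(∗) *Let $R_0\le R\le1/\mu$ and $M_0\le E\le\Delta(R)/5$. If $F_k-F_{k+2K}<E$, then $S_i\le2E$ for $k\le i\le k+K$, and $\mathrm{dist}(\ell_i,V)<R$ for at least one such $i$.*

We now follow $F$ as it descends past the critical levels. Fix a large constant $R_1$ and a small constant $\rho$. Let $\nu\in V$ and $R_1\le R\le\rho/\mu$.

*Approaching a level.* We claim that

$$F_k\le\nu+R\quad\Longrightarrow\quad F_{k+2K}\le\nu+C(R^{1-\theta}+\mu R^2). \tag{17}$$

Put $R'=\max\{\sqrt{10R},\,100\mu R^2/\chi^2\}$. Then $\Delta(R')\ge10R$ and $R+R'<\rho_0/\mu$. If $F_k-F_{k+2K}\ge2R$, we are done. Otherwise (∗), with $R'$ and $E=2R$, gives an $i\le k+K$ with $S_i\le4R$ and with $\ell_i$ within $R'$ of a critical level. Since $\ell_i\le\nu+R$, that level is at most $\nu$. So $\ell_i\le\nu+R'$, and Lemma 2 gives

$$F_{i+K}\le\nu+R'+\max\{M_0,(4R)^{1-\theta}\}.$$

This proves (17). For suitable $R_1$ and $\rho$, the new distance is at most $\max\{R^{1-\theta/2},(\mu R)^{3/2}/\mu\}$. So each use of (17) either multiplies $\ln R$ by at most $1-\theta/2$, or multiplies $\ln(1/(\mu R))$ by at least $3/2$. Both logarithms are monotone and lie in $[1,\ln(1/\mu)]$. Hence $F$ passes from $\nu+\rho/\mu$ to $\nu+R_1$ in $O(\ln\ln(1/\mu))$ iterations.

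*Leaving a level.* We claim that

$$F_k\le\nu-R\quad\Longrightarrow\quad F_{k+2K}\le\nu-\Delta(R)/5. \tag{18}$$

Otherwise (∗) applies with $E=\Delta(R)/5$. It places $\ell_i=F_i-S_i$ in $(\nu-3E,\nu-R)$ for all $k\le i\le k+K$. As $3E+R\le\rho_0/\mu$, this interval has distance at least $R$ from $V$, contrary to (∗). For suitable $R_1$ and $\rho$ we have $\Delta(R)/5\ge\min\{R^{3/2},(\mu R)^{2/3}/\mu\}$. As before, $F$ passes from $\nu-R_1$ to $\nu-\rho/\mu$ in $O(\ln\ln(1/\mu))$ iterations.

*Between levels.* Suppose that $\mathrm{dist}(F_k,V)\ge\rho/\mu$. Take $R=\rho/(2\mu)$ and $E=\min\{\Delta(R)/5,R/3\}\ge1/(C\mu)$. If $F_k-F_{k+2K}<E$, then every $\ell_i$ in (∗) is within $3E\le R$ of $F_k$, contrary to (∗). So $F$ drops by at least $1/(C\mu)$ in $2K$ iterations. Since $F_0-F^*\le C/\mu$, this case accounts for $O(1)$ iterations.

*Crossing a level.* If $|F-\nu|\le R_1$ and $\nu>-\mathrm{opt}/\mu$, then $F-F^*\ge1/(C\mu)$. Convexity and (4) give $G\ge1/C$. By Observation 3, this band is crossed in $O(1)$ iterations.

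The number of critical levels does not depend on $\mu$. So after $O(\ln\ln(1/\mu))$ iterations, $F\le-\mathrm{opt}/\mu+R_1\le F^*+C$. This is part (a) of our main result.

**Theorem 1:** *Fix a Program P satisfying the assumptions of Section 2, a dual feasible $w_0$, and $\bar\kappa$. There are constants $C$ and $\mu_0>0$ such that, for $0<\mu\le\mu_0$ and $0<\zeta\le\frac1{10}$, the unsafeguarded algorithm with the local rule has the following properties.*

*(a) $f(w_k)-\min f\le C\mu$ for all iterates with $k\ge C\ln\ln(1/\mu)$.*

*(b) It stops within $C\ln\ln(1/\mu)+C\zeta^{-2}$ iterations.*

*(c) If Program D has a unique optimal solution, it stops within $C\ln\ln(1/\mu)+C\ln\ln(1/\zeta)$ iterations.*

*Proof:* Part (b) follows from (a) and Observation 3.

For (c), use (3) with a strictly complementary optimal solution $\tilde x$. On the set $\{F\le F^*+C\}$, all weights are bounded above, and those on the support of $\tilde x$ are bounded below. The columns in this support span $\mathbb R^m$, because the dual optimum is unique. So the eigenvalues of $H$ lie in $[1/C,C]$ on this set. There $G^2$, $\lambda^2$ and $F-F^*$ agree up to constant factors.

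By Observation 3, $O(1)$ further iterations make $G$ smaller than any given constant. For $t=\sigma/\lambda^2\in[0,1]$ we then have $u(t)=u+tp+O(G^2)$ and $u'(t)=p+O(G^2)$. Hence

$$\nabla F(u(t))=(1-t)g+O(G^2),\qquad \phi'(t)=-(1-t)\lambda^2+O(G^3).$$

So the step passes $t=1-CG$, where the gradient is $O(G^2)$. Therefore $F_{k+1}-F^*\le C(F_k-F^*)^2$, and (c) follows. □

**Observation 5:** At the iterates in (a), (3) gives $S\le C$. So $w$ violates the constraints of Program D by at most $C\mu$, and $|b^Tw-\mathrm{opt}|\le C\mu$. Moreover $x>0$, $|Ax-b|=G$ and $c^Tx=b^Tw+w^Tg+O(\mu)$. In case (c), take $\mu$ and $\zeta$ proportional to $\varepsilon$. Then $O(\ln\ln(1/\varepsilon))$ iterations give a primal and a dual solution that are feasible and optimal to within $\varepsilon$.

## 5 Sharpness and the Cost of the Safeguard

One small example serves both purposes. Let $\alpha_k=\beta_k=1$, as in the experiments of [10], and take

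$$a_1=(2,1)^T,\qquad a_2=(-2,1)^T,\qquad b=(a_1+a_2)/8,\qquad c=0 .$$

The assumptions of Section 2 hold, and Program D has the unique optimum $0$. Write $s_j=-a_j^Tw$ and $X_j=8x_j$. Then

$$f=\mu(x_1+x_2)+(s_1+s_2)/8,\qquad 8g=(X_1-1)a_1+(X_2-1)a_2 .$$

Start at $s_1=0$, $s_2=r_0$, where $r_0$ is a small positive constant. Initially $X_1=8/e\approx2.94$. We call a quantity *negligible* if it is $O(\mu^N)$ for every $N$. Since $a_2$ has distance $\sqrt{3.2}$ from the span of $a_1$, we have $G>1/5$ whenever $X_2$ is negligible.

*Without the safeguard.* Suppose that, after possibly exchanging the indices,

$$\tfrac12\le X_1\le3,\qquad \mu^{1/3}\le s_2=r\le r_0. \tag{19}$$

Then $X_2$ is negligible and $s_1=O(\mu)$. We have $a_j^Tp=1/X_j-1$ and $\lambda^2=\sum_j(X_j-1)^2/(8X_j)$. Up to negligible terms, therefore,

$$a_1^Tv=0,\qquad a_2^Tv=8,\qquad 8a_1^Tg=5X_1-2,\qquad 8a_2^Tg=-3X_1-2 .$$

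Along (1) this gives

$$s_1(\tau)=s_1+\epsilon_1\tau+k_1\tau^2,\qquad s_2(\tau)=r-(8+\epsilon_2)\tau-k_2\tau^2,$$

with $\epsilon_1,\epsilon_2$ negligible and $k_1,k_2\in[1/C,C]$. In particular $X_1(\tau)\le4$ for all $\tau\ge0$.

At any stationary point, $(X_2-1)|s_2'|=(X_1-1)s_1'$. So $|X_2-1|\le C\min\{\tau,1\}$, up to a negligible term. This bounds $X_2$, so $s_2(\tau)\ge-C\mu$ and $\tau\le r$. For small $r_0$ it follows that $|X_2-1|\le\frac12$. Then $s_2(\tau)=O(\mu)$ and $\tau\ge r/C$. Consequently the new value $r'=s_1(\tau)$ satisfies

$$r^2/C\le r'\le Cr^2\le r .$$

Thus (19) holds again, with the indices exchanged, as long as $r'\ge\mu^{1/3}$. It persists for at least $\log_2\ln(1/\mu)-C$ iterations.

*With the safeguard.* While $x_1\le1$ and $s_2\ge r_0/2$, the determinant $\det\nabla^2f=16x_1x_2/\mu^2$ is negligible. The algorithm therefore uses steepest descent. Let $a'=a_2+0.6a_1$, which is orthogonal to $a_1$. Then

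$$8g=(1-X_2)(\omega a_1-a'),\qquad \omega=0.6+\frac{X_1-1}{1-X_2}.$$

Since $|a_1|^2=5$ and $|a'|^2=3.2$, two such gradients are orthogonal exactly when the product of their $\omega$-values is $-0.64$. The initial value is $\omega_0\approx2.54$. Put $\omega_1=-0.64/\omega_0\approx-0.25$, which corresponds to $X_1\approx0.15$.

At a point with $\omega=\omega_0$, moving along $-g$ increases $s_1$ at a rate of at least $1/C$. Within distance $C\mu$ the weight $X_1$ falls below $0.1$, so $\omega$ passes through $\omega_1$. By strict convexity, that point minimizes $f$ on the ray. Likewise, from $\omega=\omega_1$ the weight $X_1$ rises above $4$ within distance $C\mu$, and the next iterate has $\omega=\omega_0$. Every step thus has length at most $C\mu$, and at least $1/(C\mu)$ steps occur before $s_2<r_0/2$.

Under (19) we have $G>1/5$ and $f-\min f\ge\mu^{1/3}/9$. Adding the upper bound that follows from Observation 3 and $F_0-F^*\le C/\mu$, we obtain the following theorem.

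**Theorem 2:** *In the example above, let $\zeta\le1/5$, let $\mu$ be sufficiently small, and use either step rule.*

*(a) The unsafeguarded algorithm needs at least $\log_2\ln(1/\mu)-C$ iterations to stop, or to reach $f-\min f<\mu^{1/3}/9$.*

*(b) For any fixed $\delta>0$, the safeguarded algorithm needs at least $1/(C\mu)$ iterations to stop.*

*Conversely, for every program and starting point as in Section 2, and for $\zeta\le1$, each variant stops within $C/(\mu\zeta^2)$ iterations.*

## 6 Dependence on the Dimension

Consider the Klee–Minty problem of maximizing $\xi_d$ subject to

$$\xi_{i-1}/3\le\xi_i\le1-\xi_{i-1}/3,\qquad i=1,\dots,d,\qquad \xi_0=0 .$$

Write the constraints as $\bar a_r^T\xi\le\bar c_r$, $r=1,\dots,2d$. Those of the $i$-th pair have normals $e_{i-1}/3\pm e_i$, where $e_i$ is the $i$-th unit vector and $e_0=0$. A basis $B$ contains one constraint from each pair. At its vertex, the other constraints have slacks in $[\frac13,1]$.

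Define the multipliers by $e_d=\sum_{r\in B}\bar x_r\bar a_r$. Back substitution shows that the multiplier in pair $i$ has absolute value $3^{i-d}$, and that exchanging the constraint of pair $i$ reverses the signs in pairs $1,\dots,i$ only. Bland's rule exchanges the first pair with a negative multiplier. All multipliers are negative at the origin, so the rule counts in binary and makes $2^d-1$ pivots [1].

We add one variable $z$ that relaxes all constraints at once. Put $W=10^{6d}$ and $Z=W^{4d}$. Let $\omega_r=W^{1-i}$ for $r$ in pair $i$, and let $\omega_0=W^{-d}$, $\bar a_0=0$, $\bar c_0=0$. Our dual program is

**Program D$_d$:** Maximize $\xi_d-z$ subject to
$$\omega_r(\bar a_r^T\xi-Zz)\le\omega_r\bar c_r\quad(r=0,\dots,2d),\qquad \xi_d-z/2\le2 .$$

The matrix $A$ has full row rank. Its last row is negative, so the primal feasible domain is bounded. For a positive primal solution, give weight $1$ to the last column, use a small positive linear dependence among $\bar a_1,\dots,\bar a_{2d}$, and let $x_0$ complete the last equation. The point $(2e_d,2/Z)$ is dual feasible, so $\mathrm{opt}\ge2-2/Z$.

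**Theorem 3:** *For all sufficiently large $d$, the program above has $m=d+1$, $n=2d+2$, and entries of $O(d^2)$ bits. There is a dual feasible $w_0$, also with entries of $O(d^2)$ bits, such that the following holds for every $\mu\le Z^{-6}=10^{-144d^2}$. The unsafeguarded algorithm with $\alpha_k=\beta_k=1$, under either step rule, makes at least $2^d-2$ iterations during which $G>1$ and $b^Tw_k<\mathrm{opt}-\frac12$.*

*Proof:* Here $o(1)$ refers to $d\to\infty$, uniformly in $\mu$ and in the iteration. A quantity is *negligible* if it is at most a fixed power of $1/\mu$ times $\exp(-\mu^{-1/6}/2)$. Put

$$s_r=\bar c_r-\bar a_r^T\xi+Zz,\qquad \pi_r=\omega_rx_r=\omega_re^{-1-\omega_rs_r/\mu}.$$

We show that each iterate, until the last vertex of the cube is reached, has a basis $B$ with the following properties.

(I1) One index $l\in B$ has $\bar x_l>0$ and $3^{-d}\le\pi_l\le2$. This forces $|s_l|<Z^{-5}$.

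(I2) Every other $r\in B$ is either *loose*, meaning $100^{-d}/Z\le s_r\le1000^d/Z$, or *checked*, meaning $\bar x_r>0$ and $Z^{-4}\le s_r\le Z^{-2}$. The slack $s_0$ obeys the bounds for a loose index.

These properties put $\xi$ within $o(1)$ of the vertex of $B$ and make every weight except $x_l$ negligible. They also give the stated bounds on $G$ and $b^Tw$.

Start with the basis reached after the first pivot of Bland's rule. Let $l$ be its constraint in pair $1$. Define $w_0$ by $s_l=0$ and $s_r=1/Z$ for the other $r\in B\cup\{0\}$. Then $\pi_l=1/e$, and (I1) and (I2) hold.

*The curve.* Suppose that $B$ is not optimal for the cube. Every index with a negative multiplier is loose. Let $j$ be the loose index of $B$ in the earliest pair. By the choice of $W$ and $Z$, the ratio $x_j/x_r$ is negligible for all other $r\in B\cup\{0\}$. All constraints outside $B\cup\{0\}$ have weight at most $x_j$.

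Let $\bar v$ be the edge direction with $\bar a_r^T\bar v=0$ for $r\in B\setminus\{j\}$ and $\bar v_d=1$. Using the test vector $(\bar v,0)$ in (7) gives $\lambda^{-2}\le Zx_j$. By (7) again, $b^Tv-1$ is negligible, and so is $a_r^Tv$ for every $r\in B\cup\{0\}$ other than $j$. These $d+1$ linear forms are independent, so $v-(\bar v,0)$ is negligible.

Up to a negligible term, $g=\pi_l(\bar a_l,-Z)-(e_d,-1)$. Thus $G=(1+o(1))Z\pi_l$, and $-\hat g$ is within $O(3^d/Z)$ of the positive $z$-direction. Along (1), therefore,

$$s_r(\tau)=s_r-(\bar a_r^T\bar v+\epsilon_r)\tau+k_r\tau^2,\qquad k_r=\frac{1+o(1)}{2Z\pi_l^2}, \tag{20}$$

where $\epsilon_r$ is negligible.

*The step.* If $\bar x_j>0$, put $q=j$ and call the step a *correction*. If $\bar x_j<0$, let $q$ be the other constraint of the same pair and call the step a *pivot*. In both cases $\bar a_q^T\bar v=1/|\bar x_j|$.

The slack $s_q$ decreases on $[0,11]$ and reaches $-Z^{-5}$ at some $\bar\tau\le2$. On $[0,\bar\tau]$ we have $\pi_l\le3$ and $s_l'=o(1)$, and all weights except $x_l$ and $x_q$ stay negligible. Hence

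$$\frac{d}{d\tau}f(w(\tau))=-1+o(1)+(1+o(1))\frac{\pi_q(\tau)}{|\bar x_j|}. \tag{21}$$

This is positive at $\bar\tau$, so the local rule stops before $\bar\tau$.

The global rule does too. Indeed, the current value of $f$ is at most $1$. For $\bar\tau\le\tau\le11$, the term $\mu x_q\ge\mu\exp(\mu^{-1/8}-1)$ forces $f>1$. For $\tau\ge11$, apply $e^{y-1}\ge\frac32y-1$ to the last constraint. This gives $f\ge\xi_d/2+z/4-4$, which exceeds $1$ on that part of the curve.

By (20) and (21), the step ends with

$$\pi_q=(1+o(1))|\bar x_j|,\qquad \tau=(1+o(1))|\bar x_j|\,s_q(0).$$

The multiplier of $q$ in the resulting basis is $|\bar x_j|$, so (I1) holds with $q$ in place of $l$.

*The other slacks.* By (20), each $r\in B\cup\{0\}$ other than $j$ gains the slack $(1+o(1))k_r\tau^2$.

- In a correction, this gain lies between $2^{-O(d)}Z^{-3}$ and $2^{O(d)}Z^{-3}$. The old index $l$ becomes checked, and the number of loose indices drops by one.
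- In a pivot, $3^{-d}/2\le\tau\le2$, so the gain lies in $[2\cdot100^{-d}/Z,\ 100^d/Z]$. All members of the new basis except $q$ are then loose.

Fewer than $d$ corrections occur in a row. Each pivot exchanges the first pair with a negative multiplier, so it is the pivot of Bland's rule. There are thus at most $d2^d$ steps to consider, and the gains keep the slacks within the upper bounds of (I2). The invariant persists through all $2^d-2$ remaining pivots, each of which takes one iteration. □

**Observation 6:** The factors $\omega_r$ leave the feasible region of Program D$_d$ unchanged. They only fix the order in which the Newton direction examines the constraints. The bending term loosens the constraints after each pivot, so that this examination starts again from the first pair.

## 7 Concluding Remarks

For a fixed program and a dual feasible start, the curved search needs no gradual reduction of $\mu$. Without the safeguard and with the local rule, its worst-case count for a small fixed tolerance is of exact order $\ln\ln(1/\mu)$. The determinant safeguard raises this to $1/\mu$, because it discards the Newton direction along the edges of the dual polyhedron, where that direction is most useful. The unsafeguarded method is nevertheless not polynomial in the size of the data and $\ln(1/\mu)$.

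Our lower bounds hold for both step rules, but the doubly logarithmic upper bound is proved only for the local rule. Under the global rule a parabola might leave the dual polyhedron and re-enter it far away, and we do not know whether the bound survives. Floating-point effects, and the slow growth of the iteration count observed on random problems in [10], also remain to be analyzed.
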